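# Local Distinguisher Bounds for Callback Typestates

Claude

*Autonomous unpublished manuscript*

## Abstract

A callback typestate can be learned by testing if every two of its states are distinguished by at most $B$ inputs. The design principles that motivate this assumption concern only nearby states. We study what remains possible when the assumption is made only for states reachable from a common state within $R$ inputs.

Given a bound of $N$ states, polynomially many membership queries suffice if and only if $R=\Omega(N\log\log N/\log N)$. This holds for fixed $B$, a fixed number of at least three inputs, and no limit on the number of callbacks. The lower bound applies to randomized learners.

Without a bound on the number of states or callbacks, a typestate has a finite complete test suite exactly when a certain unfolding of it is finite. For $R=2$ and growing alphabets, this property is undecidable. Among the typestates that have it, the number of tests required has no computable bound.

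## 1 Introduction

A callback typestate specifies which methods a client may call (callins) and which notifications it will receive (callbacks). Radhakrishna et al. [9] learn such specifications for Android classes with their tool DroidStar. The expensive step is to confirm a hypothesis by testing. For $k$ inputs and a target with at most $\Delta$ more states than the hypothesis, classical methods need about $k^{\Delta+1}$ tests, up to polynomial factors [5, 14].

DroidStar avoids this cost by assuming a *distinguisher bound* $B$: any two states of the target respond differently to some word of length at most $B$. A hypothesis with $n$ states is then confirmed with about $nk^{B+1}$ queries, whatever the size of the target. We ask how far this assumption can be weakened.

**Local distinguisher bounds.** The assumption is justified in [9] by principles of interface design. States reuse few method names, misuse is reported at once, and calls are not silently buffered. The last principle is a local one. It says that the effect of a few recent calls is visible, and does not compare states whose histories diverged long ago.

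We formalize it by saying that a machine has *distinguisher bound $B$ at radius $R$* if any two states reachable from a common state within $R$ inputs are distinguished by a word of length at most $B$. For large $R$ this is the assumption of [9], which we call *global*. As $R$ decreases, it approaches the classical setting.

**Approach.** Under a local bound, a learner can map the neighborhood of any state exactly. It cannot tell whether two distant neighborhoods overlap. Our algorithm therefore moves from each neighborhood to the next through a thin layer of states, which limits duplicated work. Our lower bounds hide a fault along one of many routes that take more than $R$ steps to rejoin.

**Results.** Suppose that the target has at most $N$ states, and put $t=N/R$. Assume that $t$ is large, $k\ge3$, $(k-1)^R\ge t$ and $B\le N/\ln t$, and allow up to $N$ callbacks. The optimal number of queries for learning lies between

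$$k^{B}\left(\frac{t}{C\ln t}\right)^{t}\qquad\text{and}\qquad N^3k^{B+1}\,(C\,t\ln t)^{t},$$

where $C$ is an absolute constant (Theorem 7). The price of locality is thus $t^{(1+o(1))t}$, up to a factor $N^3k$. For fixed $B$ and $k\ge3$, polynomial learning survives down to radius $N\log\log N/\log N$, and no further (Corollary 8).

If neither states nor callbacks are bounded, finite testing is possible exactly for typestates with a finite *unfolding* (Theorem 11). At radius 2, there are $n$-state typestates with $n$ inputs that admit a finite complete test suite, but only one whose size exceeds any prescribed computable function of $n$ (Theorem 13). Under the global assumption, the same typestates need $O(n^3)$ tests.

**Contributions.** We give (a) an equivalence oracle and a learner for local distinguisher bounds, (b) lower bounds that determine the leading term of their exponent, and (c) a characterization of finite testability without a state bound, together with its undecidability.

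## 2 Illustrative Example

Consider an interface with $m$ configuration stages. It has states $c_0,\dots,c_m$, and two disjoint paths of length $R+1$ lead from each $c_{i-1}$ to $c_i$. Every edge has its own callin, and no callback is ever pending. Each state is identified by its enabled callins, so the global distinguisher bound is 1.

**A hidden fault.** Fix one of the $2^m$ routes from $c_0$ to $c_m$, and add a copy of each state on it. The faulty interface starts in the copy of $c_0$ and stays among the copies while the client follows the route. Any deviation leads back to the original states. The copy of $c_m$ emits an unexpected callback and then moves to $c_m$.

**The fault respects the design principles.** The faulty interface has at most $m(3R+2)+2$ states. Each state enables at most two callins, each callin is enabled in at most two states, and misuse fails immediately.

One input distinguishes any two states, except for a state other than $c_m$ and its copy. Such a pair cannot be reached from a common state within $R$ steps, because the two paths of a stage take $R+1$ steps to rejoin. So the faulty interface has distinguisher bound 1 at radius $R$.

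**The fault is hard to find.** A test follows at most one route, so ruling out all these faults takes $2^m=2^{\Omega(N/R)}$ tests. Section 4 shows that revisiting states makes the problem harder still.

## 3 The Local Learning Problem

### 3.1 Definitions and Problem Statement

**Machines.** A *machine* is a finite Mealy machine with states $Q$, initial state $q_\iota$, an input alphabet $\Sigma$ of size $k\ge2$, a partial transition function $\delta$, and an output function $\mathsf{Out}$. An undefined transition outputs $\mathsf{err}$, and so does every later input. Unreachable states are discarded.

We write $\delta(w)$ for $\delta(q_\iota,w)$, and call $w$ *enabled* if $\delta(w)$ is defined. A *membership query* $w$ returns the output sequence $\mathsf{Out}(q_\iota,w)$. Two machines are *equivalent* if they answer all queries alike.

**Typestates.** A *typestate* is a machine whose inputs are callins and a symbol $\mathsf{wait}$. An enabled callin outputs $\mathsf{ok}$. The input $\mathsf{wait}$ is always enabled. It either outputs a callback, or outputs $\mathsf{quiet}$ and leaves the state unchanged, in which case the state is *quiescent*.

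This is the synchronous closure of [9], with the error sink not counted as a state. We place no limit on the number of callbacks. Our algorithms work for all machines, and our lower bounds use only typestates.

**Local bounds.** Fix integers $B,R\ge1$. The *signature* of a state $q$ is the restriction of $\mathsf{Out}(q,\cdot)$ to words of length at most $B$. The *ball* around $q$ is $\{\delta(q,u):|u|\le R\}$.

The class $\mathcal C(B,R)$ consists of the machines in which distinct states of any one ball have distinct signatures. It grows with $B$ and shrinks with $R$. It is closed under minimization, since every ball of the quotient is the image of a ball.

**Problem statement.** Let $\mathcal F$ be a class of machines.

- A test suite $T\subseteq\Sigma^*$ is *complete for $H$ against $\mathcal F$* if every machine in $\mathcal F$ that agrees with $H$ on $T$ is equivalent to $H$.
- A *tester for $H$ against $\mathcal F$* is an adaptive randomized query algorithm. It accepts $H$, and rejects each inequivalent machine in $\mathcal F$, with probability at least $2/3$.
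- A *learner for $\mathcal F$* outputs a machine equivalent to its target with probability at least $2/3$.

A finite complete test suite gives a tester. So does a learner, for any $H\in\mathcal F$. All our algorithms are deterministic and make no errors.

### 3.2 A Counting Argument

Our lower bounds use the following standard observation.

**Lemma 1.** *Let $M_1,\dots,M_a\in\mathcal F$ be inequivalent to $H$. Suppose that on each query at most $c$ of them differ from $H$. Then every tester for $H$ against $\mathcal F$ makes at least $a/(3c)$ queries in expectation when run on $H$.*

**Proof.** Run the tester on $H$ and on $M_i$ with the same random bits. The runs coincide unless the run on $H$ asks a query on which $M_i$ differs. The acceptance probabilities differ by at least $1/3$, so this event has probability at least $1/3$. Sum over $i$, and note that each query accounts for at most $c$ of the events. ∎

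## 4 Learning with a State Bound

### 4.1 Covering the States

Let $\lambda(n,R)$ be the least real $\lambda\ge1$ such that $1+\lambda+\dots+\lambda^R\ge n$. This number will replace $k$ as the base of the exponential cost.

**Lemma 2.** *If $s=n/R\ge8$, then $\lambda(n,R)^R\le e^4s\ln s$.*

**Proof.** Here $\lambda>1$, so the defining sum equals $n$. Put $\varepsilon=1/\ln s\le1/2$. At least $\varepsilon R$ terms of the sum have exponent at least $(1-\varepsilon)R$. Hence $\lambda^{(1-\varepsilon)R}\le s\ln s$, and

$$\lambda^R\le(s\ln s)^{1+2\varepsilon}\le s\ln s\cdot s^{4\varepsilon}=e^4s\ln s.\qquad∎$$

Algorithm 1 performs a breadth-first search to depth $R$, identifying states by their signatures. It then restarts the search from each state of one thin layer. It has a parameter $\lambda\ge1$, and breaks ties in a fixed order.

**Algorithm 1.** $\mathsf{Cover}(x,L)$, for an enabled word $x$ and an integer $L\ge0$.

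1. Set $S_0=\{\epsilon\}$ and $S_1=\dots=S_R=\emptyset$.
2. For $j=1,\dots,R$, consider each $u\in S_{j-1}$ and $a\in\Sigma$ with $xua$ enabled. Add $ua$ to $S_j$ if the signature of $\delta(xua)$ differs from that of $\delta(xv)$ for every $v$ selected so far in this call.
3. Set $V=x\,(S_0\cup\dots\cup S_R)$.
4. If $L>R$, choose $j\in\{1,\dots,R\}$ minimizing $|S_j|/\lambda^j$. For each $u\in S_j$, add $\mathsf{Cover}(xu,L-j)$ to $V$.
5. Return $V$.

The entire run is determined by the answers to the queries $V\Sigma^{B+1}$, where $V$ is the returned set.

**Lemma 3.** *(a) On any machine with at most $n$ states, $\mathsf{Cover}(x,L)$ with $\lambda=\lambda(n,R)$ returns at most $n(L+1)\lambda^L$ words.*

*(b) On any machine in $\mathcal C(B,R)$, and for any $\lambda$, every state at distance at most $L$ from $\delta(x)$ is reached by a returned word.*

**Proof.** (a) The words selected in one call lead to distinct signatures, so $\sum_j|S_j|\le n\le\sum_j\lambda^j$. Since $|S_0|=1$, the chosen layer satisfies $|S_j|\le\lambda^j$. By induction on $L$, the number of calls is at most

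$$1+\lambda^j(L-j+1)\lambda^{L-j}\le(L+1)\lambda^L.$$

Each call contributes at most $n$ words.

(b) All states compared in step 2 lie in the ball around $\delta(x)$. Equal signatures therefore mean equal states, and $xS_j$ reaches exactly the states at distance $j$ from $\delta(x)$.

Let $p$ be at distance at most $L$. If its distance is at most $R$, step 3 covers it. Otherwise, a shortest path to $p$ passes through $\delta(xu)$ for some $u$ in the chosen layer $S_j$. From there $p$ is at distance at most $L-j$, and induction applies. ∎

### 4.2 An Equivalence Oracle and a Learner

**Theorem 4.** *Let $H$ be a minimal machine with $n$ states, let $\Delta\ge0$, and put $\lambda=\lambda(n,R)$. There is a test suite of size at most*

$$n^2(\Delta+1)\,\lambda^{\Delta}\,\bigl(k^{B+1}+(k+1)n\bigr)$$

*that is complete for $H$ against the machines in $\mathcal C(B,R)$ with at most $n+\Delta$ states.*

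**Proof.** Choose an access word $r(q)$ for each state of $H$, using $\epsilon$ for the initial state. Choose a set $W$ of at most $n$ words that contains $\epsilon$ and separates all states of $H$. Run $\mathsf{Cover}(r(q),\Delta)$ on $H$ for each $q$, and let $V$ be the union of the results. The suite is

$$T=V\,(\Sigma^{B+1}\cup W\cup\Sigma W).$$

Lemma 3(a) gives the size bound.

Suppose that a machine $M$ in the stated class agrees with $H$ on $T$. The tests $r(q)W$ show that the access words reach $n$ distinct states of $M$, including its initial state. A shortest path from this set to any other state uses at most $\Delta$ further states. So every state of $M$ is within distance $\Delta$ of the set.

Since $M$ agrees with $H$ on $V\Sigma^{B+1}$, Algorithm 1 runs identically on the two machines. By Lemma 3(b), $V$ reaches every state of $M$.

For a state $p=\delta_M(v)$ with $v\in V$, put $\varphi(p)=\delta_H(v)$. This is well defined, because $\varphi(p)$ is the unique state of $H$ that responds to $W$ as $p$ does. The tests $vaW$ show that $p$ and $\varphi(p)$ give the same output on $a$. If $a$ is enabled, they also show that $\varphi(\delta_M(p,a))=\delta_H(\varphi(p),a)$. Thus $\varphi$ preserves the initial state, outputs and transitions, and the machines are equivalent. ∎

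**Theorem 5.** *The machines in $\mathcal C(B,R)$ with at most $N\ge2$ states can be learned deterministically with at most $3N^3k^{B+1}\lambda(N,R)^N$ membership queries.*

**Proof.** Put $\lambda=\lambda(N,R)$ and run $\mathsf{Cover}(\epsilon,N-1)$ on the target. By Lemma 3, the resulting set $V$ reaches every state and has at most $N^2\lambda^N$ words.

We finish by the refinement method of Angluin [3]. Start with $W=\Sigma$. For each enabled $v\in V\cup V\Sigma$, call the responses of $\delta(v)$ to $W$ the *row* of $v$. Whenever $v,v'\in V$ have equal rows but $va,v'a$ are enabled and differ on some $w\in W$, add $aw$ to $W$. Each addition increases the number of distinct rows in $V$, so there are at most $N-1$ additions.

At the end, states with equal rows have equal outputs, and their successors have equal rows. The quotient by equality of rows is therefore equivalent to the target, and it can be read from the answers. The number of queries is at most

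$$|V|\bigl(k^{B+1}+(k+1)(k+N)\bigr)\le3N|V|k^{B+1}.\qquad∎$$

### 4.3 A Lower Bound

We now build a typestate with many routes, no two of which rejoin within $R$ steps.

**Theorem 6.** *Let $k\ge3$, let $\xi\in[1,k-1]$ be real, and let $m\ge0$ be an integer. There is a typestate $H$ with $k$ inputs, global distinguisher bound 1, and $n\le2(R+1)\xi^R+1$ states for which the following holds. Every tester for $H$ against the typestates in $\mathcal C(B,R)$ with at most $n+m(R+1)+B+1$ states makes at least*

$$\tfrac13\,k^B\,\bigl(\xi^{R+1}/2\bigr)^m$$

*queries in expectation on $H$. Only $n+1$ callbacks are needed.*

**Proof.** *The skeleton.* Choose $d_0,\dots,d_R\in\{\lfloor\xi\rfloor,\lceil\xi\rceil\}$ whose product $P$ satisfies $\xi^{R+1}/2\le P\le\xi^{R+1}$. This is possible because raising one factor from the floor to the ceiling at most doubles the product. Indices are taken modulo $R+1$, and the callins are $1,\dots,k-1$.

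The skeleton $G$ stores a phase and the last $R$ callins. Its states are the pairs $(i,a_1\cdots a_R)$ with $i\in\mathbb Z_{R+1}$ and $1\le a_l\le d_{i+l}$. In phase $i$ the enabled callins are $1,\dots,d_i$, and callin $a$ leads to $(i+1,a_2\cdots a_Ra)$. The initial state is $(0,1^R)$. The number of states is $\sum_iP/d_i\le2(R+1)\xi^R$.

The skeleton has the following property:

> (∗) Distinct enabled words of length at most $R$ lead from any given state to distinct states.

Indeed, words of different lengths end in different phases, and words of equal length leave different stored callins. Also, $G$ has exactly $P^m$ enabled words of length $L=m(R+1)$.

*The hypothesis.* Add a state $z$ to $G$. In each $g\in G$, the input $\mathsf{wait}$ emits a callback $c_g$ unique to $g$ and moves to $z$. In $z$, all inputs are enabled self-loops, and $\mathsf{wait}$ emits a callback $\mathsf{tick}$. This defines $H$, and $\mathsf{wait}$ distinguishes all of its states.

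*The faulty variants.* Fix a word $u$ of length $L$ enabled in $G$, with run $g_0,\dots,g_L$. Fix also any $v\in\Sigma^B$. Add to $H$ copies $h_0,\dots,h_L$ of $g_0,\dots,g_L$, and copies $y_1,\dots,y_B$ of $z$. Make $h_0$ initial. Each copy has the outputs and successors of its original, with these exceptions:

- For $i<L$, the callin $u_{i+1}$ leads from $h_i$ to $h_{i+1}$.
- The input $\mathsf{wait}$ leads from $h_L$ to $y_1$.
- For $i<B$, the input $v_i$ leads from $y_i$ to $y_{i+1}$.
- In $y_B$, the input $v_B$ is *anomalous*. If it is a callin, it is disabled. If it is $\mathsf{wait}$, it emits a new callback $\mathsf{tock}$.

The resulting typestate $M_{u,v}$ has at most $n+L+B+1$ states. It differs from $H$ exactly on the queries with prefix $u\,\mathsf{wait}\,v$.

*The variants satisfy the local bound.* Call the states of $G$ and their copies *skeleton states*. Two distinct skeleton states in one ball are reached from its center by distinct words of at most $R$ callins. By (∗), they correspond to distinct states of $G$, so $\mathsf{wait}$ distinguishes them. It also distinguishes every skeleton state from $z,y_1,\dots,y_B$.

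Finally, $v_i\cdots v_B$ produces the anomalous output from $y_i$. It does not do so from $z$, or from $y_j$ with $j<i$. Hence $M_{u,v}\in\mathcal C(B,R)$.

*Counting.* The $P^mk^B$ words $u\,\mathsf{wait}\,v$ are distinct and have equal length. A query has at most one of them as a prefix. Apply Lemma 1 with $c=1$. ∎

**Remark.** Let $s=n/R\ge8$, suppose that $(k-1)^R\ge s$, and take $\xi^R=s/5$. Theorem 6 then gives a hypothesis with at most $n$ states for which the lower bound grows at a rate of at least $s/10$ per $R$ extra states. By Lemma 2, the exponential term in Theorem 4 grows at a rate of $O(s\ln s)$. Without the local assumption, the corresponding rate is $k^R$.

### 4.4 Putting It All Together

**Theorem 7.** *There are absolute constants $C$ and $t_0$ with the following property. Let $t=N/R\ge t_0$, and consider the typestates in $\mathcal C(B,R)$ with $k$ inputs and at most $N$ states.*

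*(a) They can be learned deterministically with at most $N^3k^{B+1}(Ct\ln t)^t$ queries.*

*(b) If $k\ge3$, $(k-1)^R\ge t$ and $B\le N/\ln t$, then every learner needs at least $k^B\bigl(t/(C\ln t)\bigr)^t$ queries in expectation on some target. This holds even with a known set of $N$ callbacks.*

**Proof.** Part (a) combines Theorem 5 and Lemma 2.

For (b), apply Theorem 6 with

$$\xi^R=\frac{t}{\ln t},\qquad m=\left\lfloor\frac{N-5N/\ln t-2}{R+1}\right\rfloor.$$

For large $t$ we have $1\le\xi\le k-1$ and $m\ge0$. Since $n\le4N/\ln t+1$, all the machines involved have at most $N$ states. Moreover, $m(R+1)/R\ge t-5t/\ln t-4$. Therefore

$$\bigl(\xi^{R+1}/2\bigr)^m\ \ge\ \bigl(\xi^R/2\bigr)^{m(R+1)/R}\ \ge\ \left(\frac{t}{2\ln t}\right)^{t}e^{-5t}\,t^{-4}.$$

The remaining factors are absorbed into $C$. ∎

**Corollary 8.** *Fix $B\ge1$ and $k\ge3$, and let $R=R(N)$. The typestates in $\mathcal C(B,R)$ with $k$ inputs, at most $N$ states and unrestricted callbacks can be learned with $N^{O(1)}$ queries if and only if*

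$$R=\Omega\!\left(\frac{N\log\log N}{\log N}\right).$$

**Proof.** If the condition holds, then $t=O(\log N/\log\log N)$, and the bound in Theorem 7(a) is polynomial. When $t<t_0$, the learner can use a smaller radius.

Otherwise, $t\log\log N/\log N\to\infty$ along a subsequence. Put $R'=\max(R,\lceil\log_2N\rceil)$ and $t'=N/R'$. Then $t'$ has the same property, and $(k-1)^{R'}\ge t'$. Theorem 7(b) gives a lower bound of $N^{\omega(1)}$ for $\mathcal C(B,R')$, which is contained in $\mathcal C(B,R)$. ∎

## 5 Learning without a State Bound

A global distinguisher bound makes a state bound unnecessary. We now determine when a local bound does the same.

### 5.1 Unfoldings

Fix a machine $M$. A *local pair at $x$* is a pair $(xu,xv)$ of enabled words with $|u|,|v|\le R$ and $\delta(xu)=\delta(xv)$. If $M\in\mathcal C(B,R)$, a learner can recognize local pairs by comparing signatures.

Let $\sim$ be the least equivalence on enabled words that contains all local pairs and is closed under extension. Closure means that $w\sim w'$ implies $wa\sim w'a$ whenever both are enabled. Equivalent words reach the same state of $M$. The classes of $\sim$ are the states of a possibly infinite machine, the *unfolding* of $M$.

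**Example.** At radius 1, local pairs only delete self-loops and identify parallel transitions. The unfolding is then finite exactly when $M$ has no cycles other than self-loops. The five-state AsyncTask typestate of [9] unfolds to nine states at radius 1. At radius 2, it is its own unfolding.

**Levels.** We approximate the unfolding by finite computations, in the manner of coset enumeration [11]. For $j\ge0$, consider the enabled words of length at most $j+R$. Let $\approx_j$ be the least equivalence on this set that contains the local pairs at all $x$ with $|x|\le j$ and is closed under extension within the set. These relations are computable and increase with $j$. Their union is $\sim$.

At level $j$, call a word *short* if its length is at most $j$. Let $Z_j$ be the set of $\approx_j$-classes that contain a short word. For short $y$ with $ya$ enabled, the class $[ya]$ depends only on $[y]$ and $a$. If $[ya]\in Z_j$, this gives a transition *inside* $Z_j$. Otherwise it gives an *exit*. A level with no exit is *closed*.

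Every short enabled word $y$ traces a path inside $Z_j$ from $[\epsilon]$ to $[y]$.

**Lemma 9.** *(a) Two paths of length at most $R$ inside $Z_j$ that start in the same class and end over the same state of $M$ end in the same class.*

*(b) Suppose that $w$ traces a path inside $Z_j$ from $[\epsilon]$ to $[y]$, with $y$ short. Then $w\sim y$, and for each $j'\ge j$ the word $w$ traces a path inside $Z_{j'}$ to the class of $y$.*

*(c) The unfolding is finite if and only if some level is closed. If level $j$ is closed, then $Z_j$ is isomorphic to the unfolding.*

**Proof.** (a) Let the paths start in $[y]$, with $y$ short, and have labels $u$ and $v$. By closure under extension and induction on length, they end in $[yu]$ and $[yv]$. The words $yu$ and $yv$ form a local pair at $y$.

(b) Use induction on $|w|$. Each step of the path is witnessed by a relation $y'a\approx_jy''$ with $y'$ and $y''$ short. This relation also holds for $\approx_{j'}$ and for $\sim$.

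(c) Suppose that level $j$ is closed. Every enabled word then traces a path inside $Z_j$. The relation of having the same endpoint is closed under extension, and by (a) it contains all local pairs. So it contains $\sim$. By (b), it is contained in $\sim$.

Conversely, suppose that the unfolding is finite. Choose $i$ such that every $\sim$-class contains a word of length at most $i$. For a sufficiently large $j\ge i$, every enabled word of length $i+1$ is $\approx_j$-equivalent to a word of length at most $i$. By induction on length, the same holds for every enabled word of length at most $j+R$. Hence level $j$ is closed. ∎

### 5.2 When Finite Testing Is Possible

If a level is not closed, we can hide a fault just beyond its exits. Let $M\in\mathcal C(B,R)$ be a typestate with state set $Q$. Define $M_j$ on the states $Z_j\cup(Q\times\{1,\dots,R+1\})$, with initial state $[\epsilon]$, as follows.

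- A class $[y]\in Z_j$ has the outputs of $\delta(y)$ and keeps its transitions inside $Z_j$. An exit on input $a$ leads to $(\delta(ya),1)$.
- A state $(p,i)$ with $i\le R$ is *marked*. An input $a$ enabled in $p$ leads to $(\delta(p,a),i+1)$. Outputs are those of $p$, except that $\mathsf{wait}$ emits a new callback unique to $(p,i)$.
- The states $(p,R+1)$ form an exact copy of $M$.

This is a typestate. In particular, if $y$ is short and $\delta(y)$ is quiescent, then $(y,y\,\mathsf{wait})$ is a local pair, so $\mathsf{wait}$ is a self-loop at $[y]$. Every state of $M_j$ lies over a state of $M$, and this projection preserves transitions.

**Lemma 10.** *The typestate $M_j$ belongs to $\mathcal C(B,R)$. It agrees with $M$ on every query that never applies $\mathsf{wait}$ in a marked state, including all queries of length at most $j$. If level $j$ is not closed, then $M_j$ is inequivalent to $M$.*

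**Proof.** The agreement follows from the construction. An exit followed by $\mathsf{wait}$ produces a new callback, which proves the last claim.

Let $e\ne e'$ lie in one ball of $M_j$. If either is marked, $\mathsf{wait}$ distinguishes them, so assume that neither is. No transition re-enters $Z_j$, and going from $Z_j$ to the final copy takes at least $R+1$ steps. Hence $e$ and $e'$ are both in $Z_j$ or both in the final copy. In either case they lie over distinct states of $M$; in the first case this is Lemma 9(a).

These two states lie in one ball of $M$. Let $w$ be a shortest word that distinguishes them in $M$, so that $|w|\le B$. Every proper prefix of $w$ is enabled from both and leads to distinct states.

Run $w$ from $e$ and from $e'$. If no proper prefix takes either run to a marked state, the outputs are those of $M$ and differ. Otherwise, let $w'$ be such a prefix. After $w'$ the runs are in distinct states, one of which is marked. Then $w'\,\mathsf{wait}$ distinguishes $e$ from $e'$ and has length at most $B$. ∎

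**Theorem 11.** *There is a deterministic algorithm, given only $\Sigma$, $B$ and $R$, that never returns an incorrect machine for a target in $\mathcal C(B,R)$. For every typestate $M\in\mathcal C(B,R)$, the following are equivalent:*

*(a) The unfolding of $M$ is finite.*

*(b) The algorithm halts on $M$.*

*(c) Some finite test suite is complete for $M$ against the typestates in $\mathcal C(B,R)$, with no bound on their states or callbacks.*

**Proof.** For $j=0,1,\dots$, the algorithm queries all words of length $j+R+B$. The answers determine the local pairs at all $x$ with $|x|\le j$, and hence $\approx_j$. If level $j$ is closed, the algorithm returns $Z_j$ with the observed outputs. The map $[y]\mapsto\delta(y)$ shows that this machine is equivalent to the target.

By Lemma 9(c), (a) implies (b). If (b) holds, the queries asked on $M$ form a complete suite, because the algorithm returns the same machine on every target that agrees with them. This gives (c).

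If (a) fails, no level is closed. For any finite suite, choose $j$ at least the length of its longest word. By Lemma 10, $M_j$ passes the suite and is inequivalent to $M$. So (c) fails. ∎

### 5.3 No Computable Bound at Radius Two

We use two classical results.

- **Adian–Rabin [1, 8].** It is undecidable whether a finitely presented group is trivial, and whether it is finite. A finite presentation can be converted effectively into a finite connected simplicial complex with that fundamental group. Both questions are therefore undecidable for fundamental groups of such complexes.
- **The edge-path theorem [10, Ch. 3].** Two walks with the same endpoints in a simplicial complex are homotopic exactly when they are related by inserting and deleting backtracks, and by exchanging two sides of a 2-simplex for the third.

**The typestate of a complex.** Let $K$ be a finite connected simplicial complex. Let $X$ be the graph whose vertices are the nonempty simplices of $K$, with two of them adjacent when one properly contains the other. This is the 1-skeleton of the barycentric subdivision, and its triangles are exactly the 2-simplices of that subdivision.

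The typestate $M_K$ has the vertices of $X$ as states, with any one of them initial. It has one more state $z$, which is quiescent and enables no callin. For each vertex $v$ there is a callin that is enabled at the neighbors of $v$ and leads to $v$. At each vertex, $\mathsf{wait}$ emits a callback unique to that vertex and moves to $z$.

Thus $M_K$ has $n=|V(X)|+1$ states, $n$ inputs, and global distinguisher bound 1.

**Lemma 12.** *At radius 2, the unfolding of $M_K$ has $(n-1)\,|\pi_1(K)|+1$ states.*

**Proof.** We first show that every closed walk of length at most 4 in $X$ is null-homotopic. Backtracks, triangles and 4-cycles with a chord are immediate.

In a chordless 4-cycle the inclusions must alternate, so its vertices satisfy $\sigma_1,\sigma_2\subset\tau_1,\tau_2$. The union $\rho=\sigma_1\cup\sigma_2$ is a face of both $\tau_1$ and $\tau_2$. It differs from all four vertices, since otherwise there would be a chord. It is therefore adjacent to all four, and four triangles fill the cycle.

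An enabled word is a walk from the initial vertex followed by zero or more $\mathsf{wait}$ symbols. The two words of a local pair are either both walks or both contain $\mathsf{wait}$. Two walks that form a local pair are homotopic, by the preceding paragraphs. Conversely, each elementary move of the edge-path theorem is an extension of a local pair. So on walks, $\sim$ is homotopy with fixed endpoints, and it has $(n-1)|\pi_1(K)|$ classes.

The words containing $\mathsf{wait}$ form one further class. Indeed, $x\,\mathsf{wait}\,\mathsf{wait}\sim x\,\mathsf{wait}$ and $xv\,\mathsf{wait}\sim x\,\mathsf{wait}$ for all walks $x$ and $xv$. ∎

**Theorem 13.** *Fix $B\ge1$, and let $\mathcal F$ be the class of typestates in $\mathcal C(B,2)$, with no bound on states or callbacks.*

*(a) Given a typestate with global distinguisher bound 1, over an arbitrary finite alphabet, it is undecidable whether it has a finite complete test suite against $\mathcal F$.*

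*(b) For every computable $f:\mathbb N\to\mathbb N$, there is a typestate $M$ with $n$ states, $n$ inputs and global distinguisher bound 1 that is its own unfolding. It has a finite complete test suite against $\mathcal F$. Yet every tester for $M$ against $\mathcal F$ makes more than $f(n)$ queries in expectation on $M$.*

**Proof.** (a) By Theorem 11 and Lemma 12, $M_K$ has a finite complete suite exactly when $\pi_1(K)$ is finite.

(b) Let $K$ be simply connected. By Lemma 12, $M=M_K$ is its own unfolding, so it has a finite complete suite. Let $D(K)$ be its first closed level. We show that testing requires at least $D(K)/12$ queries, and then that $D(K)$ has no computable bound.

*A word ends in a marked state at few levels.* Suppose that a word ends in a marked state of $M_j$. It has the form $wv$, where $|v|\le R$ and $w$ traces a path inside $Z_j$ to some $[y]$ with $y$ short. Let $j'\ge j+R$. By Lemma 9(b), $w$ leads inside $Z_{j'}$ to the class of $y$. Every prefix of $yv$ is short at level $j'$, so $wv$ stays inside $Z_{j'}$. A fixed word therefore ends in a marked state for at most $R=2$ values of $j$.

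*A query detects few variants.* A query that distinguishes $M_j$ from $M$ must begin with $x\,\mathsf{wait}$, where $x$ is a walk. After this prefix, the run lies over $z$. In an unmarked state over $z$, further waits are self-loops and all callins fail. So by Lemma 10, either $x$ or $x\,\mathsf{wait}$ must end in a marked state of $M_j$. This happens for at most four values of $j$.

The typestates $M_0,\dots,M_{D(K)-1}$ belong to $\mathcal F$ and are inequivalent to $M$. Lemma 1 with $c=4$ gives the lower bound $D(K)/12$.

*The first closed level has no computable bound.* Suppose that $D(K)\le12f(n)$ for all simply connected $K$. Given any finite connected $K$, compute the levels of $M_K$ up to $12f(n)$. By Lemmas 9(c) and 12, $K$ is simply connected exactly when one of these levels is closed and has $n$ states. This contradicts the Adian–Rabin theorem. So some simply connected $K$ has $D(K)>12f(n)$. ∎

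**Remark.** Part (b) allows the tester to be designed for $M$ in advance and to ask queries of any length. The bound does not come from the size of the unfolding, which is $n$. It comes from the amount of evidence needed to show that the unfolding is so small.

## 6 Related Work

Combination locks go back to Moore [7]. Vasilevskii [14] and Chow [5] gave complete test suites under a state bound, and Vasilevskii proved that their exponential dependence on the number of extra states is necessary. Theorem 6 uses a lock of this kind, placed on a de Bruijn-style shift register so that it respects the local bound.

The global distinguisher bound is the degree of distinguishability studied by Trakhtenbrot and Barzdin [12]. Radhakrishna et al. [9] use it to implement equivalence queries and argue that it is small for real interfaces. Their oracle compares only states reached by access words and their one-symbol extensions. It is therefore already correct when the radius exceeds the length of every access word. Our results address smaller radii.

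Recent work changes the fault domain in other ways. Kruger, Junges and Rot [6] obtain smaller suites by restricting the inputs used in testing. Vaandrager and Melse [13] replace the state bound by a bound on the distance from a state cover, and show that the Wp and HSI methods remain complete. Those suites still traverse all words up to the distance bound. The proof of Theorem 4 uses the state bound only to obtain such a distance bound, so it also reduces the traversal in their setting when the target satisfies a local distinguisher bound.

Coverings have been used for impossibility results in anonymous networks since Angluin [2]. The work closest to Section 5 is that of Chalopin, Godard and Naudin [4]. They consider an agent in an undirected graph that sees the subgraph induced by its neighborhood. They prove that it can explore and halt exactly when the clique complex has a finite universal cover, and that no universal exploration algorithm has a computable bound on its moves.

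Theorem 11 is an analogue of their characterization for directed machines and arbitrary radius. The idea of deriving non-computability from simple connectivity also appears in their work. Theorem 13(b) differs in that it holds for individual typestates, against randomized testers tailored to them, and counts queries regardless of length. We know of no earlier counterpart to the trade-off in Section 4.

## 7 Conclusion

With a state bound $N$, fixed $B$, a fixed number of at least three inputs and unrestricted callbacks, the assumption behind DroidStar can be confined to radius $N\log\log N/\log N$ at polynomial cost. At asymptotically smaller radii this is impossible. Without bounds on states and callbacks, finite testability depends on the unfolding, and at radius 2 its cost has no computable bound as the alphabet grows.

Two questions remain open. The bounds in Theorem 7 differ by a factor $N^3k\,(\log t)^{O(t)}$, which we have not removed. We also have not shown that Theorem 13 holds with a fixed number of callins.

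## References

[1] S. I. Adian. Algorithmic unsolvability of problems of recognition of certain properties of groups. *Dokl. Akad. Nauk SSSR* 103, 1955.

[2] D. Angluin. Local and global properties in networks of processors. In *STOC*, 1980.

[3] D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control* 51(1), 1981.

[4] J. Chalopin, E. Godard, and A. Naudin. Anonymous graph exploration with binoculars. In *DISC*, 2015. arXiv:1505.00599.

[5] T. S. Chow. Testing software design modeled by finite-state machines. *IEEE Trans. Software Eng.* 4(3), 1978.

[6] L. Kruger, S. Junges, and J. Rot. Small test suites for active automata learning. In *TACAS*, 2024. arXiv:2401.12703.

[7] E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, Princeton University Press, 1956.

[8] M. O. Rabin. Recursive unsolvability of group theoretic problems. *Annals of Mathematics* 67, 1958.

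[9] A. Radhakrishna, N. V. Lewchenko, S. Meier, S. Mover, K. C. Sripada, D. Zufferey, B.-Y. E. Chang, and P. Černý. DroidStar: Callback typestates for Android classes. In *ICSE*, 2018. arXiv:1701.07842.

[10] E. H. Spanier. *Algebraic Topology*. McGraw-Hill, 1966.

[11] J. A. Todd and H. S. M. Coxeter. A practical method for enumerating cosets of a finite abstract group. *Proc. Edinburgh Math. Soc.* 5, 1936.

[12] B. A. Trakhtenbrot and Ya. M. Barzdin. *Finite Automata: Behavior and Synthesis*. North-Holland, 1973.

[13] F. Vaandrager and I. Melse. New fault domains for conformance testing of finite state machines. In *CONCUR*, 2025. arXiv:2410.19405.

[14] M. P. Vasilevskii. Failure diagnosis of automata. *Cybernetics* 9(4), 1973.
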